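# Indecomposable bi-Lipschitz homeomorphisms of Hilbert space and the range of the K-mapping construction

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every $L>1$ we construct an $L$-bi-Lipschitz homeomorphism $f$ of $\mathbb R^4$ with the following property. For every real Hilbert space $Z$, each factorization of $f\times I_Z$ into finitely many bi-Lipschitz homeomorphisms of $\mathbb R^4\oplus Z$ has a factor whose distortion is at least that of $f\times I_Z$. Thus the bi-Lipschitz factorization problem has a negative answer in every infinite-dimensional real Hilbert space, and the obstruction survives the addition of any number of dimensions. As an application, every real Hilbert space of dimension at least four carries a nonexpansive bi-Lipschitz homeomorphism, no positive multiple of which is a finite composition of monotone Lipschitz mappings or a $K$-mapping with summable weights at most $1/2$. The bound $1/2$ is sharp.

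**Keywords:** nonexpansive mapping, $K$-mapping, monotone mapping, bi-Lipschitz factorization, Hilbert space

## 1 Introduction

Throughout, $H$ is a real Hilbert space with norm $|\cdot|$. A mapping $T:H\to H$ is *nonexpansive* when its Lipschitz constant $\operatorname{Lip}T$ is at most $1$, and *monotone* when $\langle Tx-Tx',x-x'\rangle\ge0$ for all $x,x'$. A *bi-Lipschitz homeomorphism* is a bijection $\varphi$ of $H$ such that $\varphi$ and $\varphi^{-1}$ are Lipschitz. It is *$L$-bi-Lipschitz* if both constants are at most $L$, and its *distortion* is
$$\operatorname{dis}\varphi=\operatorname{Lip}\varphi\cdot\operatorname{Lip}\varphi^{-1}.$$

In 2011, Kangtunyakarn [1] considered nonexpansive mappings $T_1,T_2,\dots$ with a common fixed point and weights $\lambda_i\in(0,1)$ with $\sum\lambda_i<\infty$. Their *$K$-mapping* is
$$Kx=\lim_{n\to\infty}U_n\circ\cdots\circ U_1x,\qquad U_i=(1-\lambda_i)I+\lambda_iT_i. \tag{1.1}$$
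It is shown in [1] that the limit exists, is nonexpansive, and fixes exactly the common fixed points of the $T_i$. So an infinite family can be replaced by one mapping.

We study the inverse question: which mappings can be built in this way? If all $\lambda_i<1/2$, then $K$ is a bi-Lipschitz homeomorphism, and it splits into finitely many homeomorphisms of distortion arbitrarily close to $1$ (see Lemma 2.2 and the proof of Corollary 3.3). The question therefore leads to the *factorization problem*: does every bi-Lipschitz homeomorphism split in this way?

In 1988, Freedman and He [2] factored the logarithmic spiral of the plane and bounded the number of factors from below; see also [3]. In 2012, Fletcher and Markovic [4] stated the general assertion for spheres as a conjecture and proved it for $C^1$ diffeomorphisms. Fletcher and Vellis [5] treated certain multitwists. In 2024, David, Romney and Schul [6] recorded the problem for $\mathbb R^n$ as open and obtained factorizations outside a set of small measure. In 2026, McMillan [7] found topological obstructions to the quasiconformal analogue on certain manifolds.

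In infinite dimensions there is a good reason to expect a positive answer. If $F$ is bi-Lipschitz, the embeddings
$$x\mapsto((1-s)x,\ sF(x))\in H\oplus H\cong H,\qquad 0\le s\le1,$$
pass from the identity to $F$ through steps of distortion near $1$; compare the leapfrog lemma in [8]. Hence $F$ always factors through *subsets* of $H$. An obstruction has to use the surjectivity of the factors, and no dimension count is available.

In this article we find such an obstruction, and it is as strong as possible. Theorem 3.1 gives a single mapping $f$ of $\mathbb R^4$ such that factorization cannot lower the distortion of $f\times I_Z$ at all, whatever the Hilbert space $Z$. This covers every real Hilbert space of dimension at least four. Dimensions two and three are not treated.

The proof forces all partial products of a factorization to be nearly affine along a network of lines in three directions. The device of inserting finer patterns where a mapping is stretched almost maximally comes from Burago and Kleiner [9] and McMullen [10]. Maximizing directional derivatives, and comparing a line with slightly bent ones, goes back to Preiss [11]. Here the maximization is lexicographic in the three directions, and the lines may bend into $Z$ after the factorization is known. The resulting control is uniform on balls of $Z$, which allows us to take preimages.

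## 2 Preliminaries

Fix $L>1$ and an integer $n_L$ with $1+1/n_L<L$. Let $\Omega$ be the open set of real $4\times4$ matrices with positive determinant and all singular values in $(1/L,L)$. From now on $H=\mathbb R^4\oplus Z$, where $Z$ is a Hilbert space. For $\mathbf x=(x,z)\in H$ put
$$y(\mathbf x)=x_3+\mathrm ix_4\in\mathbb C,\qquad g_Z(\mathbf x)=(g(x),z).$$

An *event* is a pair $(t,\mathbf x)\in\mathbb R\times H$. Two events are *compatible* if $t\ne t'$ and
$$L^{-1}|v|<|v+t-t'|<L|v|,\qquad v=y(\mathbf x)-y(\mathbf x'). \tag{2.1}$$
This is an open condition. For $t\neq t'$,
$$(t,\mathbf x)\ \text{ and }\ (t',\ \mathbf x-n_L(t-t')e_3)\ \text{ are compatible.} \tag{2.2}$$

A *$j$-box* is a translate of $\prod_{i\le j}[0,a_i]\times\{0\}\subset\mathbb R^4$ with all $a_i>0$, and a *box* is a $4$-box. Its *crossing segments in direction $i\le j$* are the segments $[x,x+a_ie_i]$ contained in it. An *$\varepsilon$-modification* of a smooth mapping $g$ in an open set $O$ is a smooth mapping $\tilde g$ such that $\tilde g-g$ has compact support in $O$, $|\tilde g-g|<\varepsilon$, and $D\tilde g\in\Omega$ on $O$.

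A *logarithmic cutoff* is a smooth compactly supported $\vartheta:[0,\infty)\to[0,1]$, equal to $1$ near $0$, with $\sup_r r|\vartheta'(r)|$ as small as we wish. This supremum is unchanged when the variable is rescaled.

**Lemma 2.1.** (see [12]) *(i) A Lipschitz curve in a Hilbert space is differentiable almost everywhere.*

*(ii) The ultraproduct of Hilbert spaces $\mathbb R^4\oplus Z_m$ along a free ultrafilter on $\mathbb N$ is a Hilbert space $\mathbb R^4\oplus Z^*$. Bi-Lipschitz homeomorphisms $\varphi_m$ with common constants and with $\varphi_m(0)$ bounded induce a bi-Lipschitz homeomorphism of it with the same constants.*

**Lemma 2.2.** *Let $U:H\to H$ be monotone and Lipschitz, with $|Ux-Ux'|\ge\alpha|x-x'|$ for some $\alpha>0$. Then $U$ is a finite composition of bi-Lipschitz homeomorphisms of distortion arbitrarily close to $1$.*

*Proof.* Put $U_s=I+s(U-I)$. By monotonicity,
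$$|U_sx-U_sx'|^2\ge((1-s)^2+s^2\alpha^2)|x-x'|^2\ge\alpha_0^2|x-x'|^2$$
for some $\alpha_0>0$ and all $s\in[0,1]$. If $U_s$ is onto, then $U_{s'}=(I+R)U_s$ with $R=(s'-s)(U-I)U_s^{-1}$. When $|s'-s|$ is small, $\operatorname{Lip}R$ is small, uniformly in $s$. By the contraction principle $I+R$ is then a homeomorphism of distortion near $1$. Pass from $s=0$ to $s=1$ in finitely many such steps. ∎

**Lemma 2.3.** *Let $j\le3$, let $R$ be a $j$-box in an open set $O$, and let $g:O\to\mathbb R^4$ be smooth with $Dg\in\Omega$. Let $B_j$ be the matrix with columns $\partial_1g,\dots,\partial_jg,e_{j+1},\dots,e_4$. If $B_j\in\Omega$ on $R$, then for each $\varepsilon>0$ there is an $\varepsilon$-modification $\hat g$ of $g$ in $O$ with $D\hat g=B_j$ on $R$.*

*Proof.* Write points as $(x',x'')\in\mathbb R^j\times\mathbb R^{4-j}$ and assume $R\subset\{x''=0\}$. Enlarge $R$ slightly to a $j$-box $R_1\subset O$ on which $B_j\in\Omega$.

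For a positive definite matrix $G$, let $\mathcal R(G)$ be the upper triangular matrix with positive diagonal and $\mathcal R(G)^T\mathcal R(G)=G$. On $R_1$ write $Dg=O_0\mathcal R(G_0)$ and $B_j=O_1\mathcal R(G_1)$ with $O_0,O_1\in SO(4)$. The first $j$ columns of $Dg$ and $B_j$ agree, so $O_0^{-1}O_1=\operatorname{diag}(I_j,W)$ with $W:R_1\to SO(4-j)$. Since $R_1$ is convex and $SO(4-j)$ is connected, there is a smooth homotopy $W_s$ from $I$ to $W$. Then
$$A_s=O_0\operatorname{diag}(I_j,W_s)\,\mathcal R((1-s)G_0+sG_1)$$
joins $Dg$ to $B_j$ within a compact subset of $\Omega$, and its first $j$ columns do not depend on $s$.

Let $\chi$ be a cutoff supported inside $R_1$ and equal to $1$ near $R$. Let $\vartheta$ be a logarithmic cutoff supported in $[0,\delta)$ with $r|\vartheta'(r)|\le\delta$. Put $\omega=\chi(x')\vartheta(|x''|)$ and
$$\hat g(x',x'')=g(x',x'')+(A_\omega(x')-A_0(x'))(0,x'').$$
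On the support of $\omega$ we have $D\hat g=A_\omega(x')+O(\delta)$, and on $R$ we have $D\hat g=B_j$. Take $\delta$ small. ∎

The next lemma is where surjectivity is used.

**Lemma 2.4.** *Let $\psi_0,\dots,\psi_N:\mathbb R\times H\to H$ be Lipschitz, and let each $\psi_j(t,\cdot)$ be a bi-Lipschitz homeomorphism with constants independent of $t$. Let $0<\alpha_j\le\beta_j$. Suppose that for all compatible events the differences $\Delta\psi_j=\psi_j(t,\mathbf x)-\psi_j(t',\mathbf x')$ satisfy*
$$\Delta\psi_0=\mathbf x-\mathbf x',\qquad \Delta\psi_N=\mathbf x-\mathbf x'+(t-t')e_3,\qquad \alpha_j|\Delta\psi_{j-1}|\le|\Delta\psi_j|\le\beta_j|\Delta\psi_{j-1}|. \tag{2.3}$$
*Then $\beta_j/\alpha_j\ge L^2$ for some $j$.*

*Proof.* A *trajectory* of $\psi_j$ is a curve $\gamma(t)=\psi_j(t,\cdot)^{-1}(q)$ with $q\in H$. It is Lipschitz in $(t,q)$. Two events on one trajectory are not compatible, because (2.3) would give $\mathbf x=\mathbf x'$, contrary to (2.1). Hence, for $t>t'$, the quotient $(y(\gamma(t))-y(\gamma(t')))/(t-t')$ lies in one of the disjoint closed discs
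$$D_0=\{v:|v+1|\ge L|v|\},\qquad D_1=\{v:|v+1|\le|v|/L\}.$$
The set of triples $(t,t',q)$ with $t>t'$ is connected, so the disc depends only on $j$.

Any two events are compatible with a common third event. So $\psi_0-\mathbf x$ and $\psi_N-\mathbf x-te_3$ are constant, and the disc is $D_0$ for $j=0$ and $D_1$ for $j=N$. Choose $j$ such that it is $D_0$ for $j-1$ and $D_1$ for $j$.

Let $\gamma$ be a trajectory of $\psi_{j-1}$. Choose $t_0$ at which $\gamma$ and $\psi_j(t,\gamma(t))$ are differentiable. Let $v\in D_0$ be the derivative of $y(\gamma(t))$ at $t_0$, and let $A$ be the norm of the derivative of $\psi_j(t,\gamma(t))$ there. Let $\tilde\gamma$ be the trajectory of $\psi_j$ with $\tilde\gamma(t_0)=\gamma(t_0)$. Along some sequence $\delta\downarrow0$ we have
$$\frac{y(\tilde\gamma(t_0+\delta))-y(\gamma(t_0))}{\delta}\to v'\in D_1,\qquad \frac{|\psi_{j-1}(t_0+\delta,\tilde\gamma(t_0+\delta))-\psi_{j-1}(t_0,\gamma(t_0))|}{\delta}\to B.$$

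Put $w=v+1$ and $w'=v'+1$, and let $s\in(1/L,L)$, $s\ne1$. The real polynomial
$$\tau\mapsto|w'+\tau w|^2-s^2|v'+\tau v|^2$$
has positive leading coefficient and negative constant term. It therefore has two real roots, whose product has absolute value
$$\mu(s)=\frac{s^2|v'|^2-|w'|^2}{|w|^2-s^2|v|^2}.$$
At a root $\tau$ we have $v'+\tau v\neq0$, since otherwise $w'+\tau w=0$ as well, which forces $\tau=-1$ and $v=v'$. Also $\tau\ne-1$, because $s\neq1$. So the events
$$(t_0+\delta,\tilde\gamma(t_0+\delta))\quad\text{and}\quad(t_0-\tau\delta,\gamma(t_0-\tau\delta))$$
are eventually compatible. Dividing (2.3) by $\delta$ and passing to the limit gives
$$\alpha_jB\le|\tau|A\le\beta_jB,\qquad B\ge\alpha_1\cdots\alpha_{j-1}|v'+\tau v|>0.$$
Multiplying over the two roots, we get $\alpha_j^2B^2\le\mu(s)A^2\le\beta_j^2B^2$. Since $\mu(s)/s^2$ is nondecreasing,
$$\beta_j^2/\alpha_j^2\ge\mu(s)/\mu(1/s)\ge s^4\qquad(1<s<L).$$
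Let $s\to L$. ∎

For an integer $m\ge n_L$ put $G_m=\frac1m\mathbb Z\cap[-m,m]$. An *$m$-event* is an event $(t,(x,z))$ with $t\in G_m$, $x\in G_m^4$ and $|z|\le m$. Let $E_m$ be the finite set of quadruples $k=(t,y,t',y')$ formed by the times and complex coordinates of compatible $m$-events. For $k\in E_m$ choose $\theta_k\in\mathbb C$ with
$$e^{\theta_k}(y'-y)=y'-y+t'-t.$$
By (2.1), $|\operatorname{Re}\theta_k|<\log L$. Regarding complex numbers as real $2\times2$ matrices, we obtain a compact set
$$\mathcal C_m=\{\operatorname{diag}(I_2,e^{s\theta_k}):0\le s\le1,\ k\in E_m\}\subset\Omega .$$

**Lemma 2.5.** *Let $\kappa>0$ and $n_1\ge8$. There are an integer $d_3\ge10m$, numbers $\omega_t\in(0,1/n_1)$ for $t\in G_m$, numbers $s_k\in(0,d_3/n_1)$ for $k\in E_m$, and a smooth function $u^s(p,w)\in\mathbb C$ of $(s,p,w)\in[0,1]\times\mathbb R^2\times\mathbb C$ with the following properties.*

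*(i) The function and each of its derivatives are bounded. It has period $1$ in $p_1,p_2$ and period $d_3$ in $\operatorname{Re}w$, and $u^0=0$.*

*(ii) The matrix $\operatorname{diag}(I_2,I_2+D_wu^s)$ is everywhere within $\kappa$ of $\mathcal C_m$.*

*(iii) $u^1(p,w)=t$ for all $w$ when $p$ is near $(\omega_t,\omega_t)$.*

*(iv) For $k=(t,y,t',y')$, we have $u^1(p,y+s_k)=t$ whenever $p_2$ is near $\omega_t$, and $u^1(p,y'+s_k)=t'$ whenever $p_1$ is near $\omega_{t'}$.*

*Proof.* Take distinct $\omega_t$. Take smooth $1$-periodic functions $\phi_t$ with values in $[0,1]$, equal to $1$ near $\omega_t$ and to $0$ near the other $\omega_{t'}$. For $k=(t,y,t',y')$ set
$$\sigma_k(p)=t+\phi_{t'}(p_1)\big[t'-t-(e^{\phi_t(p_2)\theta_k}-1)(y'-y)\big]+\sum_{t''\ne t,t'}\phi_{t''}(p_1)\phi_{t''}(p_2)(t''-t).$$
Let $\vartheta$ be a logarithmic cutoff equal to $1$ on $[0,3m]$. Space the $s_k$ evenly in $(0,d_3/n_1)$. For large $d_3$ there is a smooth $d_3$-periodic partition of unity $(\chi_k)$ on $\mathbb R$ with $\chi_k=1$ on $[s_k-m,s_k+m]$ and $\chi_k'=O(1/d_3)$. With $y_{k,n}=y+s_k+nd_3$, define
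$$u^s(p,w)=s\sum_k\chi_k(\operatorname{Re}w)\sigma_k(p)+\sum_k\sum_{n\in\mathbb Z}\Big(e^{s\phi_{t'}(p_1)\phi_t(p_2)\vartheta(|w-y_{k,n}|)\theta_k}-1\Big)(w-y_{k,n}).$$

For large $d_3$ the terms of the double sum are supported, in $w$, in disjoint discs. Property (i) is clear. The error in (ii) is at most $L\max|\theta_k|\sup r|\vartheta'(r)|+O(1/d_3)$, which can be made smaller than $\kappa$.

Near $(\omega_{t''},\omega_{t''})$ the double sum vanishes and every $\sigma_k$ equals $t''$. This gives (iii). If $p_2$ is near $\omega_t$, then $\sigma_k(p)=t$, and the double sum vanishes at $w=y+s_k$. If $p_1$ is near $\omega_{t'}$, then at $w=y'+s_k$ the double sum equals $(e^{\phi_t(p_2)\theta_k}-1)(y'-y)$, and adding $\sigma_k(p)$ gives $t'$. This proves (iv). ∎

**Definition 2.1.** Let $Q$ be a box, $g:Q\to\mathbb R^4$, and $h:H\to Y$, where $Y$ is a Hilbert space. We call $h$ *$m$-linked to $g$ on $Q$* if there are $\rho>0$ and mappings
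$$h_t(\mathbf x)=\rho^{-1}h(\mathbf o_t+\rho\mathbf x)+r_t\qquad(t\in G_m,\ \mathbf o_t\in H,\ r_t\in Y)$$
with the following property. For any compatible $m$-events $(t,\mathbf x)$, $(t',\mathbf x')$ there are $\mathbf a,\mathbf a'\in Q\times Z$ such that
$$\frac{\mathbf a-\mathbf a'}\rho,\qquad\frac{g_Z(\mathbf a)-g_Z(\mathbf a')}\rho,\qquad\frac{h(\mathbf a)-h(\mathbf a')}\rho$$
are within $1/m$ of, respectively,
$$\mathbf x-\mathbf x',\qquad \mathbf x-\mathbf x'+(t-t')e_3,\qquad h_t(\mathbf x)-h_{t'}(\mathbf x').$$

## 3 Main result

**Theorem 3.1.** *For every $L>1$ there is an $L$-bi-Lipschitz homeomorphism $f$ of $\mathbb R^4$, equal to the identity outside $(0,1)^4$ and smooth away from $0$, with the following property. If $Z$ is any real Hilbert space and*
$$f\times I_Z=\varphi_N\circ\cdots\circ\varphi_1,$$
*where the $\varphi_j$ are bi-Lipschitz homeomorphisms of $\mathbb R^4\oplus Z$, then*
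$$\max_j\operatorname{dis}\varphi_j\ \ge\ L^2=\operatorname{dis}(f\times I_Z).$$

*Proof.* There are six steps. In Steps 1–4 we fix $m\ge n_L$ and find a modification of the identity to which every $\frac12$-Lipschitz mapping is $m$-linked.

**Step 1. An extremal threshold.** Put $\eta=1/(10m)$. Choose $0<\kappa\le1/(20m^2)$ such that the closed $4\kappa$-neighborhood of $\mathcal C_m$ lies in $\Omega$, and put $M=300/\kappa^2$.

Let $h:H\to Y$ be $\frac12$-Lipschitz. A *sheet* over a box $Q$ is a smooth mapping $\zeta:Q\to Z$ with $\|D\zeta\|\le1$. Then $x\mapsto h(x,\zeta(x))$ is $1$-Lipschitz. For a segment $S=[x,x+\ell e_i]\subset Q$ and a smooth $g:Q\to\mathbb R^4$ put
$$\Delta_S=\frac{h(x+\ell e_i,\zeta(x+\ell e_i))-h(x,\zeta(x))}{\ell},$$
$$\Phi(S;g,\zeta)=|\Delta_S|^2-M\operatorname{av}_S\big(|\partial_ig-e_i|^2+|\partial_i\zeta|^2\big)\le1,$$
where $\operatorname{av}_S$ is the mean over $S$. We call this mean the *penalty*. For $b\in\mathbb R^3$ consider the following assertion.

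> $\mathcal P(b)$: Let $Q$ be a box, let $g_0$ be smooth near $Q$ with $\|Dg_0-I\|\le\kappa$ on $Q$, and let $\varepsilon,\Gamma>0$. Then $g_0$ has an $\varepsilon$-modification $\tilde g$ in the interior of $Q$ with this property. For any Hilbert spaces $Z,Y$, a $\frac12$-Lipschitz mapping $h:\mathbb R^4\oplus Z\to Y$ is $m$-linked to $\tilde g$ on $Q$ provided that some sheet $\zeta$, with $\|D\zeta\|\le\kappa$ and $\|D^2\zeta\|\le\Gamma$, satisfies $\Phi(S;g_0,\zeta)>b_i$ for every crossing segment $S$ of $Q$ in direction $i=1,2,3$.

The assertion persists when the $b_i$ increase, and it holds vacuously if some $b_i\ge1$. Our aim is $\mathcal P(-1,-1,-1)$. Suppose that it fails.

Let $\mathcal B$ be the closure of the set where $\mathcal P$ fails. Then $\mathcal B\cap[-1,\infty)^3$ is nonempty and compact. Let $b$ be its lexicographically largest point. For each $j\le3$ and $\gamma>0$ the point $(b_1,\dots,b_{j-1},b_j+\gamma,-1,\dots,-1)$ lies outside $\mathcal B$. Hence there is $\epsilon\in(0,1)$ such that
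$$\mathcal P(b_1-\epsilon,\dots,b_{j-1}-\epsilon,\ b_j+\gamma,\ -1,\dots,-1)\ \text{ holds.} \tag{3.1}$$
We shall prove $\mathcal P(b_1-\delta,b_2-\delta,b_3-\delta)$ for some $\delta>0$. Then $\mathcal P$ holds near $b$, which contradicts $b\in\mathcal B$.

**Step 2. The constants and the modification.** Let $n_0$ be four times the number of compatible ordered pairs of $m$-events with zero $Z$-components. Choose $n_1\ge8$ with
$$5m\sqrt{M/n_1}\le\eta/(3n_0),$$
and apply Lemma 2.5. Fix a smooth $\varpi_0:\mathbb R\to[0,1]$, supported in $(-\frac12,\frac12)$, equal to $1$ on $[-\frac14,\frac14]$, with $|\varpi_0'|\le5$. For positive integers $d_1,d_2$ and $\xi\in\mathbb R^4$ put
$$U^s(\xi)=\big(0,\ u^s(\xi_1/d_1,\xi_2/d_2,\xi_3+\mathrm i\xi_4)\big)\in\mathbb R^2\times\mathbb C,\qquad \varpi(\xi)=\prod_{i\le3}\varpi_0(\xi_i/d_i).$$
There is $C\ge1$, independent of $d_1,d_2$, such that the first and second derivatives of $(U^s,m\varpi)$ have norm at most $C-1$, and
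$$|\partial_iU^s|^2+25m^2/d_i^2\le C^2/d_i^2\qquad(i=1,2). \tag{3.2}$$

For $i=3,2,1$ in this order, choose $\ell_i,d_i,\gamma_i,\epsilon_i$ as follows. The number $d_3$ is already fixed.

(a) $1/\ell_i$ is a positive integer, $\ell_3\le\min\{1/(2MC^2),\ \eta/(6n_0)\}$, and $\ell_i\le\gamma_{i+1}\ell_{i+1}/10$ for $i\le2$.

(b) For $i\le2$, $d_i\ge\max\{10m,2C/\kappa\}$, and numbers within $m/d_i$ of any $\omega_t$ are near it in the sense of Lemma 2.5.

(c) $0<\gamma_i<1$ and $d_i\sqrt{5\gamma_i}\le\eta/(3n_0)$. For all $j>i$ we have $\gamma_i\le\min\{\gamma_j,\epsilon_j/2\}$ and
$$\Big(\frac{30}{\epsilon_j\ell_i}\Big)^2\frac{4d_i}{\epsilon_j\ell_i}\Big(5\gamma_i+\frac{MC^2}{d_i^2}\Big)\le\frac{\gamma_j}4. \tag{3.3}$$
This is achieved by taking first $d_i$ large and then $\gamma_i$ small.

(d) $\epsilon_i$ is given by (3.1) with $j=i$ and $\gamma=\gamma_i$.

Finally put $\delta=\gamma_1/(M+6)$.

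Now let $Q,g_0,\varepsilon,\Gamma$ be given. We may assume that $Q$ is centered at $0$. Let $\chi$ be a cutoff supported inside $Q$ and equal to $1$ on $(1-\delta/4)Q$. For small $\rho>0$ put
$$g(x)=g_0(x)+\rho\,U^{\chi(x)}(x/\rho).$$
By Lemma 2.5(ii), (3.2) and (b), $Dg$ is within $3\kappa+O(\rho)$ of $\mathcal C_m$, so $Dg\in\Omega$ on $Q$. Below, $o(1)$ refers to $\rho\to0$ and is uniform in $h$, the sheets and the points considered. We fix $\rho$ small enough for these estimates; the choice depends only on $Q,g_0,\varepsilon,\Gamma$.

For $j\le3$ let $R_j(x)$ be the $j$-box $x+\rho\big(\prod_{i\le j}[0,\ell_i]\times\{0\}\big)$. Choose finite sets $\mathcal N_j\subset(1-\delta/3)Q$ such that each point of $(1-\delta/2)Q$ is within $\rho\gamma_1\ell_1/10$ of $\mathcal N_j$. Arrange that all the chosen points, for the three values of $j$ together, have different fourth coordinates. Then the sets $R_j(x)$, $x\in\mathcal N_j$, are pairwise disjoint.

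Retain those $R=R_j(x)$ on which $\|B_j-I\|<\kappa$, where $B_j$ is formed from $g$ as in Lemma 2.3. Apply that lemma in disjoint neighborhoods of them, to get a $(\rho\eta/2)$-modification $\hat g$ of $g$.

Thicken each retained $R$ in the directions $e_{j+1},\dots,e_4$ to a box $R^+$, and let $\pi:R^+\to R$ be the projection. Since $D\hat g=B_j$ on $R$, we can make the boxes $R^+$ disjoint and so thin that $\|D\hat g-I\|\le\kappa$ on $R^+$ and the following holds. For every $h$, every sheet $\zeta$ over $Q$, and every crossing segment $S$ of $R^+$ in direction $i$,
$$\Phi(S;\hat g,\zeta\circ\pi)\ge\Phi(\pi S;g,\zeta)-\gamma_1/2\quad(i\le j),\qquad \Phi(S;\hat g,\zeta\circ\pi)>-1\quad(j<i\le3). \tag{3.4}$$

On each $R^+$ apply (3.1), with $\gamma_j$ and $\epsilon_j$, to $\hat g$, using the tolerance $\rho\eta/2$ and the second derivative bound $C/\rho$. Call the resulting mapping $\tilde g$. Then $|\tilde g-g|\le\rho\eta$, and $\tilde g$ is an $\varepsilon$-modification of $g_0$. It does not depend on $h$, $Z$ or $Y$.

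**Step 3. An energy estimate.** Suppose that $h$ and $\zeta$ satisfy the hypothesis of $\mathcal P(b_1-\delta,b_2-\delta,b_3-\delta)$, but that $h$ is not $m$-linked to $\tilde g$ on $Q$. Let
$$\mathcal L=\rho\,(d_1\mathbb Z\times d_2\mathbb Z\times d_3\mathbb Z\times\{0\})\cap(1-\delta)Q.$$
For $c\in\mathcal L$ let $V_i(c)$ be the difference quotient of $h(\cdot,\zeta(\cdot))$ on the crossing segment of $Q$ through $c$ in direction $i$.

Take *arbitrary* vectors $z_c\in Z$ with $|z_c|\le m$, and define a new sheet
$$\zeta_1(x)=\zeta(x)+\rho\sum_{c\in\mathcal L}\varpi((x-c)/\rho)\,z_c .$$
The summands have disjoint supports. For the rest of this step, $\Delta_S$ and $\Phi(S)$ refer to $(g,\zeta_1)$.

On $(1-\delta/4)Q$ we have $|\partial_i(g,\zeta_1)-e_i|\le C$ and $\|D^2(g,\zeta_1)\|\le C/\rho$. So, by (a), segments $S$ of length $\rho\ell_i$ in direction $i$ satisfy there
$$|\Phi(S+\rho\tau)-\Phi(S)|\le4|\tau|/\ell_i+2MC^2|\tau|\le5|\tau|/\ell_i. \tag{3.5}$$

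We first claim that *there are no $j\le3$ and $x\in(1-\delta/2)Q$ for which both of the following hold*:
$$\Phi([x,x+\rho\ell_je_j])>b_j+3\gamma_j; \tag{3.6}$$
$$\Phi>b_i-\epsilon_j/2\ \text{ on all crossing segments of }R_j(x)\text{ in each direction }i<j. \tag{3.7}$$

Suppose that both hold. By (3.5) and (a), $\Phi>b_j+2\gamma_j$ on all crossing segments of $R_j(x)$ in direction $j$. Passing to $R=R_j(x')$, with $x'\in\mathcal N_j$ nearest to $x$, loses at most $\gamma_1/2$ in each direction. In particular $\Phi>-2$ on the crossing segments of $R$, so their penalties are less than $3/M=\kappa^2/100$. The oscillation of $D(g,\zeta_1)$ on $R$ is at most $2C\ell_3\le\kappa/10$. Hence
$$|\partial_i(g,\zeta_1)-e_i|\le\kappa/5\quad\text{on }R\qquad(i\le j).$$
Thus $R$ was retained, and $\|D(\zeta_1\circ\pi)\|\le\kappa$. By (3.4) and (c), the sheet $\zeta_1\circ\pi$ satisfies the hypothesis of (3.1) on $R^+$. So $h$ is $m$-linked to $\tilde g$ on $R^+$, and hence on $Q$. This contradiction proves the claim.

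For a segment $S$ in direction $j$ put $\Theta(S)=b_j+3\gamma_j-\Phi(S)$, and note that $\Theta\ge-2$. For $\xi\in\mathbb R^4$ let $\mathbb A_{j,\xi}$ denote the average over $c\in\mathcal L$ and $0\le n<d_j/\ell_j$ of a function of the segment
$$S=c+\rho\,[\xi+n\ell_je_j,\ \xi+(n+1)\ell_je_j].$$
Put
$$J_j(\xi)=\operatorname{av}_{[\xi,\xi+d_je_j]}|\partial_jU^1|^2+25m^2/d_j^2 .$$
We prove by induction on $j=1,2,3$ that, whenever $|\xi|\le(4-j)(d_1+d_2+d_3)$,
$$\mathbb A_{j,\xi}\big(|\Delta_S-V_j(c)|^2+\Theta(S)^+\big)\le5\gamma_j+MJ_j(\xi). \tag{3.8}$$

Consider one row of $\mathcal L$ in direction $j$. It lies on a crossing segment $S^0$ of $Q$, and $V=V_j(c)$ is constant on the row. The corresponding segments $S$ tile a segment $S'$, whose endpoints are within $(\delta/2+o(1))|S^0|$ of those of $S^0$. The mean of the $\Delta_S$ is $\Delta_{S'}$, and
$$|\Delta_{S'}-V|\le2\delta+o(1).$$

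The penalty of $(g,\zeta_1)$ on $S'$ exceeds that of $(g_0,\zeta)$ on $S^0$ by at most $J_j(\xi)+\delta+o(1)$. Indeed, the cross terms are $o(1)$ by integration by parts, since $(g-g_0,\zeta_1-\zeta)=O(\rho)$ and $(g_0,\zeta)$ has bounded second derivatives. The derivative of the added terms contributes at most $J_j(\xi)$, and the replacement of $S'$ by $S^0$ costs at most $\delta+o(1)$.

Expanding the square, we find that the mean of $|\Delta_S-V|^2-\Phi(S)$ over the row is at most
$$-\Phi(S^0;g_0,\zeta)+(M+4)\delta+MJ_j(\xi)+o(1)\ \le\ -b_j+\gamma_1+MJ_j(\xi).$$
Averaging over the rows gives
$$\mathbb A_{j,\xi}\big(|\Delta_S-V_j(c)|^2+\Theta(S)\big)\le4\gamma_j+MJ_j(\xi). \tag{3.9}$$

It remains to bound the negative part of $\Theta$. Fix $n$ and let $x=c+\rho(\xi+n\ell_je_j)$. If $\Theta(S)<0$, then (3.6) holds, so (3.7) fails in some direction $i<j$. For $j=1$ this is impossible.

For $i<j$, choose a grid of at most $(30/(\epsilon_j\ell_i))^2$ crossing segments of $R_j(x)$ in direction $i$, such that every other one is within $\rho\epsilon_j\ell_i/20$ of a grid segment. Use the same grid for all $c$. By (3.5), failure of (3.7) in direction $i$ forces $\Theta\ge\epsilon_j/4$ on a grid segment. By (3.8) for $i$ and by (3.2), the mean over $c$ of $\Theta^+$ on a given grid segment is at most
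$$\frac{d_i}{\ell_i}\Big(5\gamma_i+\frac{MC^2}{d_i^2}\Big).$$
Markov's inequality and (3.3) show that failure in direction $i$ occurs for a proportion at most $\gamma_j/4$ of the points $c$.

There are at most two such directions, and $\Theta\ge-2$. Therefore $\mathbb A_{j,\xi}\Theta^-\le\gamma_j$. Adding this to (3.9) proves (3.8).

**Step 4. Linking.** Let $(t,(x,z))$ and $(t',(x',z'))$ be compatible $m$-events, with associated quadruple $k\in E_m$. Put
$$p_t=(d_1\omega_t,d_2\omega_t,0,0),\qquad a=(d_1\omega_{t'},d_2\omega_t,s_k,0),$$
and consider the two polygonal paths
$$p_t+x\ \to\ p_t+x+s_ke_3\ \to\ a+x,\qquad p_{t'}+x'\ \to\ p_{t'}+x'+s_ke_3\ \to\ a+x'. \tag{3.10}$$
Call their segments *wires*. There are at most $n_0$ wires in all. Each wire is parallel to some $e_j$ with $j\le3$, has length at most $d_j/n_1$, and lies where $\varpi=1$. By Lemma 2.5(iii),(iv), $U^1$ is constant on the entire line containing a wire. Its value is $te_3$ on the first path and $t'e_3$ on the second.

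For $c\in\mathcal L$ and $|z|\le m$ write $V(c)\xi=\sum_{i\le3}\xi_iV_i(c)$ and
$$h^{c,z}(\xi)=\rho^{-1}h\big(c+\rho\xi,\ \zeta(c+\rho\xi)+\rho z\big)-V(c)\xi .$$
We claim that *for some $c$, the increment of $h^{c,z}$ along every wire has norm at most $\eta$, simultaneously for all $|z|\le m$.*

Otherwise choose, for each $c$, a vector $z_c$ for which this fails, and use these vectors in Step 3. Let $[\xi,\xi+se_j]$ be a wire, so that $J_j(\xi)=25m^2/d_j^2$. Cut it into pieces of length $\ell_j$ and one shorter piece. By (3.8) and the Cauchy–Schwarz inequality, the mean over $c$ of the norm of the increment of $h^{c,z_c}$ is at most
$$2\ell_j+\Big(sd_j\Big(5\gamma_j+\frac{25Mm^2}{d_j^2}\Big)\Big)^{1/2}\le2\ell_3+d_j\sqrt{5\gamma_j}+5m\sqrt{M/n_1}\le\frac\eta{n_0}.$$
Summing over the wires contradicts the choice of the $z_c$.

Fix a point $c$ as in the claim, and put
$$\mathbf o_t=(c+\rho p_t,\zeta(c+\rho p_t)),\qquad h_t(\mathbf x)=\rho^{-1}h(\mathbf o_t+\rho\mathbf x)-V(c)p_t.$$
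For the two events above, take
$$\mathbf a=\big(c+\rho(a+x),\ \zeta(c+\rho(a+x))+\rho z\big),$$
and define $\mathbf a'$ in the same way from $x',z'$.

Recall that $|x-x'|\le4m$, $\|D\zeta\|\le\kappa$, $\|Dg_0-I\|\le\kappa$ and $|\tilde g-g|\le\rho\eta$. Also $U^1(a+x)-U^1(a+x')=(t-t')e_3$. So the first two errors in Definition 2.1 are at most $4m\kappa$ and $8m\kappa+2\eta$.

For the third error, $h_t(x,z)$ is within $m\kappa$ of $h^{c,z}(p_t+x)+V(c)x$. By the first path in (3.10), the latter is within $2\eta$ of
$$h^{c,z}(a+x)+V(c)x=\rho^{-1}h(\mathbf a)-V(c)a .$$
The second path gives the same estimate for the primed event. So the third error is at most $2m\kappa+4\eta$.

All three errors are less than $1/m$. Thus $h$ is $m$-linked to $\tilde g$ on $Q$, contrary to the supposition of Step 3. This proves $\mathcal P(b_1-\delta,b_2-\delta,b_3-\delta)$, and therefore, by Step 1, $\mathcal P(-1,-1,-1)$.

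**Step 5. Construction of $f$.** For $m\ge n_L$ let $Q_m=[2^{-2m-1},2^{-2m}]^4$. Apply $\mathcal P(-1,-1,-1)$ on $Q_m$ with $g_0=I$ and $\varepsilon=\Gamma=1$. The zero sheet has $\Phi\ge0$. So we obtain a modification $f_m$ of the identity, supported in $Q_m$, to which every $\frac12$-Lipschitz mapping $\mathbb R^4\oplus Z\to Y$ is $m$-linked on $Q_m$.

Let $f=f_m$ on $Q_m$ and $f=I$ elsewhere. Let $f^{(m)}$ be defined in the same way using only the cubes with index at most $m$. Each $f^{(m)}$ is a proper local diffeomorphism of $\mathbb R^4$, hence a diffeomorphism. It is $L$-bi-Lipschitz because $Df^{(m)}\in\Omega$, and it maps each cube onto itself. Consequently $f^{(m)}\to f$ uniformly, and $f$ is an $L$-bi-Lipschitz homeomorphism, smooth away from $0$.

**Step 6. Passage to the limit.** Let $f_Z=\varphi_N\circ\cdots\circ\varphi_1$. Put $\alpha_j=1/\operatorname{Lip}\varphi_j^{-1}$, $\beta_j=\operatorname{Lip}\varphi_j$, $F_0=I$ and $F_j=\varphi_j\circ\cdots\circ\varphi_1$. Choose $\Lambda$ such that
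$$h=\Lambda^{-1}(F_0,\dots,F_N):H\to H^{N+1}$$
is $\frac12$-Lipschitz.

For each $m$, Step 5 gives mappings $h^m_t$, $t\in G_m$, as in Definition 2.1. Subtracting one constant from all of them, we may assume $h^m_0(0)=0$. The $j$th component of $\Lambda h^m_t$ is a bi-Lipschitz homeomorphism of $H$ with the same constants as $F_j$.

For $t\in\mathbb R$ put $t_m=\lfloor mt\rfloor/m$. By (2.2) and Definition 2.1, $h^m_{t_m}(0)$ stays bounded as $m\to\infty$. By Lemma 2.1(ii), the components of $\Lambda h^m_{t_m}$ induce bi-Lipschitz homeomorphisms $\psi_j(t,\cdot)$ of the ultrapower $\mathbb R^4\oplus Z^*$, with constants independent of $t$.

Two compatible events of the ultrapower are represented, for large $m$, by compatible $m$-events, since (2.1) is an open condition. For these, Definition 2.1 supplies points $\mathbf a,\mathbf a'$. We have $F_0=I$, $F_N=f_Z$ and
$$\alpha_j|F_{j-1}\mathbf a-F_{j-1}\mathbf a'|\le|F_j\mathbf a-F_j\mathbf a'|\le\beta_j|F_{j-1}\mathbf a-F_{j-1}\mathbf a'|.$$
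Dividing by $\rho$ and passing to the limit gives (2.3). By (2.2) and (2.3),
$$|\psi_j(t,\mathbf x)-\psi_j(t',\mathbf x)|\le2n_L\beta_1\cdots\beta_j|t-t'|,$$
so each $\psi_j$ is Lipschitz. Lemma 2.4 now gives $\operatorname{dis}\varphi_j=\beta_j/\alpha_j\ge L^2$ for some $j$.

The case $N=1$ shows $\operatorname{dis}f_Z\ge L^2$, and the reverse inequality holds because $f_Z$ is $L$-bi-Lipschitz. ∎

For smooth mappings, the theorem rules out any bound on the number of factors, however many dimensions are added.

**Corollary 3.2.** *Let $L>1$, $1\le D<L^2$ and $N\in\mathbb N$. There is a $C^\infty$ $L$-bi-Lipschitz diffeomorphism $g$ of $\mathbb R^4$, equal to the identity outside $(0,1)^4$, such that for no real Hilbert space $Z$ is $g\times I_Z$ a composition of $N$ bi-Lipschitz homeomorphisms of distortion at most $D$.*

*Proof.* Otherwise each $f^{(m)}$ of Step 5 has such a factorization, with some space $Z_m$. By inserting translations and dilations between the factors, we may assume that all factors fix $0$ and that all but the last have Lipschitz constant $1$. Their bi-Lipschitz constants are then bounded independently of $m$. Lemma 2.1(ii) gives a factorization of $f\times I_{Z^*}$ with distortions at most $D$, contrary to Theorem 3.1. ∎

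We now return to (1.1).

**Corollary 3.3.** *Let $H$ be a real Hilbert space of dimension at least four. There is a nonexpansive bi-Lipschitz homeomorphism $G$ of $H$ with $G0=0$ such that, for every $c>0$:*

*(i) $cG$ is not a finite composition of monotone Lipschitz mappings and surjective isometries of $H$. In particular, it is not a finite composition of firmly nonexpansive mappings, or of resolvents of maximal monotone operators.*

*(ii) $cG$ is not the $K$-mapping of any nonexpansive mappings $T_i:H\to H$ with a common fixed point and summable weights $\lambda_i\in(0,1/2]$.*

*On the other hand, for every $\lambda_1\in(1/2,1)$ the mapping $(2\lambda_1-1)G$ is a $K$-mapping with first weight $\lambda_1$ and arbitrary summable remaining weights.*

*Proof.* Write $H=\mathbb R^4\oplus Z$ and put $G=L^{-1}f_Z$.

(i) Suppose that $cG=W_r\circ\cdots\circ W_1$ is such a composition. The factors are Lipschitz and $cG$ is bi-Lipschitz, so $|W_1x-W_1x'|\ge\alpha|x-x'|$ for some $\alpha>0$. By Lemma 2.2, or trivially if it is an isometry, $W_1$ is a composition of bi-Lipschitz homeomorphisms of distortion less than $L^2$. Then $W_r\circ\cdots\circ W_2=cG\circ W_1^{-1}$ is bi-Lipschitz, and the argument can be repeated. Dilations have distortion $1$, so we obtain a factorization of $f_Z$ forbidden by Theorem 3.1.

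(ii) If $\lambda_i\le1/2$, then $U_i$ is monotone and nonexpansive. Choose $r$ with $2\sum_{i>r}\lambda_i<1$, and let $K'$ be the $K$-mapping of $T_{r+1},T_{r+2},\dots$ with the corresponding weights. Then $K=K'\circ U_r\circ\cdots\circ U_1$. Since
$$U_n\cdots U_{r+1}-I=\sum_{i=r+1}^n\lambda_i(T_i-I)U_{i-1}\cdots U_{r+1},$$
we have $\operatorname{Lip}(K'-I)\le2\sum_{i>r}\lambda_i<1$. So $K'$ is monotone, and (i) applies.

For the last assertion, take $T_i=I$ for $i\ge2$ and
$$T_1=\frac{(2\lambda_1-1)G-(1-\lambda_1)I}{\lambda_1}.$$
This mapping is nonexpansive and fixes $0$, and (1.1) gives $K=(2\lambda_1-1)G$. ∎

## References

1. Kangtunyakarn, A: Iterative algorithms for finding a common solution of system of the set of variational inclusion problems and the set of fixed point problems. Fixed Point Theory Appl. **2011**, 38 (2011)
2. Freedman, M, He, Z-X: Factoring the logarithmic spiral. Invent. Math. **92**, 129–138 (1988)
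3. Gutlyanskii, V, Martio, O: Rotation estimates and spirals. Conform. Geom. Dyn. **5**, 6–20 (2001)
4. Fletcher, A, Markovic, V: Decomposing diffeomorphisms of the sphere. Bull. Lond. Math. Soc. **44**, 599–609 (2012)
5. Fletcher, AN, Vellis, V: Decomposing multitwists. arXiv:2106.00054
6. David, GC, Romney, M, Schul, R: Factorization and piecewise affine approximation of bi-Lipschitz mappings on large sets. arXiv:2409.05825
7. McMillan, BB: Indecomposable quasiconformal maps of manifolds. arXiv:2605.21894
8. Bezdek, K, Connelly, R: Pushing disks apart: the Kneser–Poulsen conjecture in the plane. J. Reine Angew. Math. **553**, 221–236 (2002)
9. Burago, D, Kleiner, B: Separated nets in Euclidean space and Jacobians of biLipschitz maps. Geom. Funct. Anal. **8**, 273–282 (1998)
10. McMullen, CT: Lipschitz maps and nets in Euclidean space. Geom. Funct. Anal. **8**, 304–314 (1998)
11. Preiss, D: Differentiability of Lipschitz functions on Banach spaces. J. Funct. Anal. **91**, 312–345 (1990)
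12. Benyamini, Y, Lindenstrauss, J: Geometric Nonlinear Functional Analysis, vol. 1. American Mathematical Society, Providence (2000)
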